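# DIMENSION-FREE RANDOMIZED ROUNDING FOR PACKING AND COVERING INTEGER PROGRAMS WITH BOUNDED SUBDETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual analysis of randomized rounding pays a term $\log n$ for a union bound over $n$ constraints. Raghavan asked whether algebraic properties of the constraint matrix can give more. We show that its largest subdeterminant can replace $n$. Consider a packing or covering integer program of width $B\ge1$, with arbitrary non-negative weights and a non-negative integer matrix whose subdeterminants are at most $\Delta\ge 2$ in absolute value. Covering programs have no upper bounds on their variables. We obtain a $(1+\varepsilon)$-approximation, relative to the linear relaxation, once $B$ exceeds a constant times $\varepsilon^{-2}\log(\Delta/\varepsilon)$. At all widths we obtain the ratios $O(\log\Delta)$ for packing and $O(1+(\log\Delta)/B)$ for covering. As integrality gaps, the first is tight for $B=1$ and the second is tight up to a factor $O(\log\log\Delta)$. The algorithms are deterministic and take polynomial time even when $\Delta$ is unbounded. Our main tool is a structure theorem: in an integer matrix with small subdeterminants, every sparse row lies in two small neighborhoods, drawn from a list with one neighborhood per column.

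**Key words.** approximation algorithms, covering integer programs, packing integer programs, randomized rounding, subdeterminants, total unimodularity

**AMS subject classifications.** 90C10, 90C27, 68W25, 60C05

## 1. Introduction.

Two classical methods turn a fractional solution into an integral one. Total unimodularity loses nothing, but one subdeterminant equal to 2 destroys it. Randomized rounding always applies, but its guarantee decays with the size of the program. For packing and covering, we show that randomized rounding followed by a local repair has a guarantee that depends only on the width and on the logarithm of the largest subdeterminant.

### 1.1. Previous work.

DEFINITION 1.1. *Let $A\in\mathbb Z_+^{n\times m}$ have no zero row, and let $b\in\mathbb Z_+^n$ and $c\in\mathbb Q_+^m$, with $A_{ij}\le b_i$ for all $i,j$. A packing integer program (PIP) maximizes $c\cdot x$ over $x\in\mathbb Z_+^m$ with $Ax\le b$; integral upper bounds on the variables are allowed. A covering integer program (CIP) minimizes $c\cdot x$ over $x\in\mathbb Z_+^m$ with $Ax\ge b$. Put $a_i=\max_jA_{ij}$. The width is $B=\min_i b_i/a_i\ge1$.*

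We write $y^*$ for the optimum of the linear relaxation, assumed finite, and $x^*$ for an optimal vertex. Throughout, $\Delta\ge2$ bounds the absolute determinant of every square submatrix of $A$.

The method of Raghavan and Thompson [17], derandomized in [16], approximates a CIP within

$$1+O\left(\max\left\{\frac{\ln n}{B},\sqrt{\frac{\ln n}{B}}\right\}\right).\tag{1.1}$$

It does the same for a PIP if $B=\Omega(\log n)$. Raghavan [16] observed that the analysis ignores the dependence among the constraints, and asked for a stronger one based on algebraic properties of $A$, such as its rank. Srinivasan [18] returned to this question. Using the FKG inequality, he essentially replaced $n$ in (1.1) by $nB/y^*$, with $c$ scaled to have maximum 1, and made a corresponding improvement for packing. Later bounds depend on the sparsity of the columns [6, 8]. For set cover there are also bounds in terms of VC-dimension, which contain a logarithm of the optimum [4], and in terms of shallow cell complexity [5, 21].

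None of these bounds is constant on all totally unimodular matrices, although the relaxation is then exact [12]. In the other direction, exact algorithms are known for $\Delta=2$ [1], for fixed $\Delta$ and two nonzeros per row [11] (see also [3]), and for a number of particular problems [10]. The general proximity and discrepancy bounds in terms of subdeterminants depend on the dimension [9, 15]. We know of no published guarantee for all PIPs or CIPs that depends on $\Delta$ and $B$ alone.

### 1.2. Proposed method.

Take disjoint blocks $U_1,\dots,U_N,V_1,\dots,V_N$ of $B$ columns each, and one row for each set $U_s\cup V_t$. This matrix is totally unimodular. If $B$ is fixed and $N$ is large, independent rounding can violate far more rows than there are variables, so paying separately for each violated row is too expensive. But a row deviates only if one of its two blocks does, and repairing the deviant blocks is cheap.

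We prove that this example is typical. If each row has at most $D$ nonzeros, we can assign to each column $j$ a set $N_j$ of $(D\log 2\Delta)^{O(1)}$ columns so that *every subset of the support of a row is covered by the sets $N_j$ of two of its members* (Theorem 3.3). At a vertex of the relaxation, $D$ is controlled by $\Delta$ and the load of the row. Thus each variable need only inspect a number of partial sums that does not depend on $n$ or $m$. If one of them deviates, the variable is reset in the safe direction.

Rounding followed by alteration is a standard scheme [19]. Our guarantee that every variable is rarely altered is in the spirit of quasi-uniform sampling [21] and contention resolution [7]. The new ingredient is the structure theorem that supplies this guarantee.

### 1.3. Approximation bounds achieved.

For every CIP we obtain the ratio

$$1+O\left(\max\left\{\frac{\ln(\Delta B)}{B},\sqrt{\frac{\ln(\Delta B)}{B}}\right\}\right)\tag{1.2}$$

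(Theorem 6.1). We obtain the same ratio for every PIP whose width is at least a sufficiently large constant times $\ln\Delta$. A different argument gives $O(\log\Delta)$ for PIPs of any width (Theorem 5.5). All ratios are relative to $y^*$ and hold for arbitrary $c\ge0$.

The integrality gap can be $\Omega(\log\Delta)$ for packing with $B=1$. For both problems it can be $\Omega(\log\Delta/(B\log\log\Delta))$ (§ 7). The width that guarantees a constant gap is therefore determined up to a factor $O(\log\log\Delta)$.

All running times are polynomial in the input length, with exponents independent of $\Delta$. The value $\Delta$ need not be known: one tries $2,4,8,\dots$ up to Hadamard's bound and keeps the best feasible output.

Section 2 collects the tools. Section 3 proves the structure theorem, and § 4 derives a rounding theorem from it. Sections 5 and 6 treat packing and covering, § 7 gives the lower bounds, and § 8 concludes.

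## 2. Preliminaries.

For a vector $f$ and an index set $S$, put $f(S)=\sum_{j\in S}f_j$. By Cramer's rule, each nonzero coordinate of $x^*$ is at least $1/\Delta$. For the same reason, a totally unimodular system with integral right-hand side has integral vertices.

A *witness* is a square submatrix whose determinant has absolute value at least 2. An integer matrix is totally unimodular exactly when it has no witness. The following device appears, for $1\times1$ witnesses, in [11, Lemma 4].

FACT 1. *Let $W_1,\dots,W_k$ be witnesses in $A$. Suppose that the rows of $W_t$ vanish on the columns of $W_s$ whenever $s<t$. Then $k\le\log_2\Delta$.*

Indeed, nonsingularity forces the witnesses to have disjoint rows and disjoint columns. Together they form a block triangular matrix.

We use the following consequence of a theorem of Lee, Paat, Stallknecht and Xu. It follows from their bound by restricting to a basis of the columns and transposing.

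THEOREM 2.1 ([13]). *An integer matrix with $s$ columns and all subdeterminants at most $\Delta$ in absolute value has $O(\Delta^2s^2)$ distinct rows.*

Finally, let $x\ge0$. Choose $Z_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ independently with mean $x_j$, and put $\xi=Z-x$. The variance of $\xi_j$ is at most $x_j$, and $e^s\le1+s+s^2$ for $|s|\le1$. Hence

$$\mathbf E[\exp(\lambda\,\alpha\cdot\xi)]\le\exp(\lambda^2\,\alpha\cdot x)\qquad\text{for }\alpha\in[0,1]^m,\ |\lambda|\le1.\tag{2.1}$$

## 3. The Structure of Sparse Rows.

In this section $A$ is any integer matrix with at most $D$ nonzeros per row; negative entries are allowed. The *graph* of a matrix is the bipartite graph on its rows and columns with an edge for each nonzero entry. A *claw* is a tree in this graph made of three paths, each with at least three edges, from one row (the *center*) to three columns (the *ends*).

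The first lemma is a form of the three-path obstruction to total unimodularity; see Truemper [20].

LEMMA 3.1. *Suppose that the graph of a submatrix consists of a nonempty set $\mathcal A$ of columns and $|\mathcal A|$ claws. Suppose that the claws have their ends in $\mathcal A$, and are otherwise disjoint from $\mathcal A$ and from each other. Then the submatrix contains a witness.*

*Proof.* Start with the edgeless forest $F$ on $\mathcal A$, and scan the claws. If two ends of the current claw lie in different components of $F$, add the path that joins them in the claw. This happens at most $|\mathcal A|-1$ times, so we reach a claw whose three ends lie in one component. Add this claw to $F$ without its center $i$, and stop.

Now $F$ is an induced forest in which every row has degree two. The three neighbors $u,v,w$ of $i$ are leaves of one component. Propagating values along $F$ gives a vector $\pi$ on its columns that has no zero coordinate and is annihilated by its rows. The numbers $A_{iu}\pi_u$, $A_{iv}\pi_v$, $A_{iw}\pi_w$ are nonzero, so two of them have a nonzero sum. Say these are the first two.

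The path of $F$ from $u$ to $v$ avoids $w$. With row $i$ it forms a square submatrix whose graph is a cycle. On its columns, the kernel of the rows of the path is spanned by $\pi$, which row $i$ does not annihilate. So the submatrix is nonsingular. If its nonzero entries are all $\pm1$, its determinant is a nonzero sum of two terms $\pm1$, and it is a witness. Otherwise one of its entries is a witness. □

A *triple* is a set $T$ of three columns that are nonzero in a common row. Fix one such row for each $T$, and let $R(T)\supseteq T$ be its support. The next lemma treats a distribution on triples in which no column predicts another. It finds a witness that few of the corresponding rows touch.

For $0<\eta<1$, put

$$\gamma=\frac1{8D},\qquad\kappa=\frac{\gamma^5}8,\qquad p=\frac{\kappa\eta}{25600D},\qquad M=\frac9{\kappa p^3}=O(D^{23}\eta^{-3}).$$

LEMMA 3.2. *Let $q\ge0$ be a weighting of the triples and $\omega\ge0$ a weighting of the columns. Suppose that $\frac12\le\sum_Tq_T\le1$, that $\sum_j\omega_j\le2D$, and that*

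$$\sum_{T:\ j\in R(T)}q_T\le\omega_j\quad\text{for all }j,\tag{3.1}$$

$$\sum_{T\supseteq\{j,j'\}}q_T\le\omega_j/M\quad\text{for all }j\ne j'.\tag{3.2}$$

*Then there is a witness whose rows belong to triples of positive weight and whose columns have total weight at most $\eta$.*

*Proof.* Discard all triples and columns of weight zero. Order the columns by increasing $\omega$, breaking ties arbitrarily. The last column of a triple is its *top*.

*Step 1: a measure on candidate claws.* For $j<w$, let $E(j,w)$ be the set of triples that contain $j$ and have top at least $w$. A triple $\{u<v<w\}$ is *good* if $q(E(j,w))\ge\gamma\omega_j$ for both $j=u$ and $j=v$.

The triples that fail this condition at a given $j$ all lie in $E(j,w)$, where $w$ is the least of their tops. Their weight is thus less than $\gamma\omega_j$. Consequently the good triples have weight at least $\frac12-2D\gamma=\frac14$.

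A *spider* consists of two triples $T=\{u<v<w\}$ and $T'=\{u'<v'<w\}$ with the same top, and three triples

$$T_1\in E(u,w),\qquad T_2\in E(v,w),\qquad T_3\in E(v',w).$$

Its *joints* are $u,v,w,v'$. Its *ends* are the tops $e_1,e_2,e_3$ of $T_1,T_2,T_3$. We view it as a labeling of the tree formed by the paths

$$(T,u,T_1,e_1),\qquad(T,v,T_2,e_2),\qquad(T,w,T',v',T_3,e_3),$$

and give it the mass

$$\frac{q_T\,q_{T'}\,q_{T_1}q_{T_2}q_{T_3}}{\omega_w\,\omega_u\,\omega_v\,\omega_{v'}}.$$

Let $g_w$ be the weight of the good triples with top $w$. By the Cauchy–Schwarz inequality, the total mass is at least

$$\gamma^3\sum_w\frac{g_w^2}{\omega_w}\ge\frac{\gamma^3}{32D}=\frac{\gamma^4}4.$$

*Step 2: most spiders are claws.* Root the tree at any of the five positions that hold a triple. Each other triple $T^*$ is entered through a joint $j$ and contributes the factor $q_{T^*}/\omega_j$ to the mass. By (3.1), these factors sum to at most 1 over all $T^*\ni j$. The joint is determined by the preceding triple, except that there are two choices when we leave a root $T_1$, $T_2$ or $T_3$. So the spiders with a given triple at a given position have mass at most twice the weight of that triple. By (3.1) again,

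$$\text{the spiders that have }j\text{ in one of their five supports have mass at most }10\,\omega_j.\tag{3.3}$$

Call a spider *proper* if each of its seven columns lies only in the supports of the triples adjacent to it in the tree. Distinct positions of the tree have distinct neighborhoods. A proper spider therefore has five distinct rows and seven distinct columns, and these induce a claw.

Consider a triple position and a nonadjacent column position $z$, and root the tree at the former. Let $T^*$ be the parent of $z$, entered through the joint $j$. Then $j$ and $z$ are distinct members of $T^*$. If $z$ lies in the support of the root, then $T^*$ contains $j$ and one of at most $D$ other prescribed columns. By (3.2), the factors for such $T^*$ sum to at most $D/M$.

There are at most 35 pairs of positions. So the improper spiders have mass at most $70D/M\le\gamma^4/8$, and the proper ones have mass at least $\gamma^4/8$.

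*Step 3: choosing a scale.* For each integral power $\theta$ of 2, let $H_\theta=\{j:\omega_j>\theta/2\}$. Let $\mu_\theta$ be the mass of the proper spiders with $\theta/2<\omega_w\le\theta$. We have

$$\sum_\theta\theta|H_\theta|\le4\sum_j\omega_j\le1/\gamma.$$

Hence some $\theta$ satisfies $\mu_\theta\ge\kappa\theta h>0$, where $h=|H_\theta|$. From now on we consider only the spiders counted by this $\mu_\theta$. Their joints have weight at most $\theta$. Their ends, and their joint $w$, lie in $H_\theta$.

*Step 4: many claws on few ends.* Draw $\nu=\lceil\kappa h/(320p^3)\rceil$ spiders independently, with probabilities proportional to mass. Independently, put each column of $H_\theta$ into a set $\mathcal A$ with probability $p$.

A spider is *anchored* if its ends lie in $\mathcal A$. It is *clean* if, in addition, no other column of its five supports lies in $\mathcal A$. Each sample is clean with probability at least $p^3(1-5Dp)\ge p^3/2$.

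An ordered pair $(S,S')$ of different samples *touches* if a joint of $S$ lies in a support of $S'$. By (3.3), this has probability at most $40\theta/\mu_\theta\le40/(\kappa h)$.

We also bound the probability that the pair touches and shares an end, by summing masses in the following order.

- Choose the triples $T,T'$ of $S$, which determine its joints. The factors $q_Tq_{T'}/\omega_w$ sum to at most $\theta h$, by (3.1).
- Choose $S'$. This contributes at most $40\theta$, by (3.3).
- Choose $T_1,T_2,T_3$ so that one of their tops is an end of $S'$. This contributes at most $9/M$, by (3.2).

The probability is thus at most $360\theta^2h/(M\mu_\theta^2)\le40p^3/(\kappa h)$.

Two spiders are both anchored with probability $p^6$ if they share no end, and with probability at most $p^3$ in any case. So a pair touches and is anchored with probability at most $80p^6/(\kappa h)$. Keep the clean samples, except for the first member of each such pair. The number $X$ of samples kept satisfies

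$$\mathbf E[X]\ge\frac{\nu p^3}2-\nu(\nu-1)\frac{80p^6}{\kappa h}\ge\frac{\nu p^3}4\ge\frac{\kappa h}{1280}.$$

On the other hand,

$$\mathbf E\left[|\mathcal A|+\frac{9h}\eta\,\omega(\mathcal A)\right]\le ph\left(1+\frac{18D}\eta\right)<\frac{\kappa h}{1280}.$$

Fix an outcome with $X>|\mathcal A|+9h\,\omega(\mathcal A)/\eta$. Then $X\ge1$, so $\mathcal A$ is nonempty. The kept spiders have distinct joints $w\in H_\theta$. Hence $X\le h$ and $\omega(\mathcal A)<\eta/9$.

Take $|\mathcal A|$ of the kept spiders. No pair of them touches and each of their rows contains a joint, so they share no joint and no row. Since they are proper and clean, Lemma 3.1 applies to the submatrix formed by their rows, their joints and $\mathcal A$. Its columns have weight at most $\omega(\mathcal A)+4\theta|\mathcal A|\le9\,\omega(\mathcal A)<\eta$. □

Linear programming duality now gives the structure theorem.

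THEOREM 3.3. *Let $A$ be an integer matrix with at most $D$ nonzeros per row and all subdeterminants at most $\Delta$ in absolute value. In polynomial time we can find, for each column $j$, a set $N_j\ni j$ of $O(D^{23}\log^3\Delta)$ columns with the following property. Every nonempty subset $X$ of the support of a row has members $j_1,j_2$, possibly equal, such that $X\subseteq N_{j_1}\cup N_{j_2}$.*

*Proof.* Put $k=\lfloor\log_2\Delta\rfloor+1$ and $\eta=1/(2k)$, and define $M$ as above. We claim that the following system, in variables $\pi_{jj'}\ge0$ for ordered pairs of distinct columns, is feasible:

$$\sum_{j'}\pi_{jj'}\le M\ \text{ for every column }j,\qquad\sum_{j,j'\in T}\pi_{jj'}\ge1\ \text{ for every triple }T.$$

Otherwise Farkas' lemma gives $q,f\ge0$ with $\sum_Tq_T=1$, with $\sum_jf_j<1$, and with $\sum_{T\supseteq\{j,j'\}}q_T\le f_j/M$ for all $j\ne j'$. Put

$$\omega_j=f_j+\sum_{T:\ j\in R(T)}q_T.$$

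The hypotheses of Lemma 3.2 hold. Take the witness it provides, and set $q_T=0$ whenever $R(T)$ meets the columns of that witness. By (3.1), this removes weight at most $\eta$. We can therefore apply the lemma $k$ times with the same $\omega$. The rows of each witness vanish on the columns of the earlier ones, contrary to Fact 1. This proves the claim.

Solve the system, and join $j$ to $j'$ by an undirected edge whenever $\pi_{jj'}\ge1/6$. Every triple contains an edge. Any $s$ columns span at most $6Ms$ edges. By repeatedly removing a column of minimum degree, we order the columns so that each has at most $12M$ later neighbors. Let $N_j$ consist of $j$ and its later neighbors.

Given $X$, let $j_1$ be its first member. If $X\not\subseteq N_{j_1}$, let $j_2$ be the first member of $X\setminus N_{j_1}$. For any other $j\in X\setminus N_{j_1}$, the edge in the triple $\{j_1,j_2,j\}$ must join $j_2$ to $j$. Thus $j\in N_{j_2}$. □

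## 4. Randomized Rounding with Local Repair.

We return to a non-negative matrix $A$ as in Definition 1.1.

THEOREM 4.1. *There is an absolute constant $K\ge2$ such that the following holds. Let $0<\varepsilon\le1$ and $\beta\ge K\varepsilon^{-2}\ln(\Delta/\varepsilon)$. Let $x\ge0$ have all its nonzero coordinates at least $1/(2\Delta)$, and put $\tau_i=\varepsilon\max\{(Ax)_i,\beta a_i\}$. In deterministic polynomial time we can find $z^-$ and $z^+$, with $z_j^\pm\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$, such that*

$$Az^-\le Ax+\tau,\qquad c\cdot z^-\ge(1-\varepsilon)\,c\cdot x,$$

$$Az^+\ge Ax-\tau,\qquad c\cdot z^+\le(1+\varepsilon)\,c\cdot x.$$

*Proof.* Delete the columns with $x_j=0$. Write $\hat A_i$ for row $i$ divided by $a_i$, and note that $a_i\le\Delta$. For $t=\beta,2\beta,4\beta,\dots$, *class $t$* consists of the rows with

$$t\le\max\{\hat A_i\cdot x,\beta\}<2t.$$

Each nonzero entry contributes at least $1/(2\Delta^2)$ to $\hat A_i\cdot x$. A row of class $t$ therefore has at most $4\Delta^2t$ nonzeros. Apply Theorem 3.3 to each nonempty class separately. For class $t$ it gives sets $N_j$ of size $(\Delta t)^{O(1)}$.

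*The tests.* A *window* of $j$ in class $t$ is a set $N_j\cup Y$ or $N_j\setminus Y$, where $Y$ is a union of at most two sets $N_{j'}$ with $j'\in N_j$. A *test* of $j$ is the restriction $\alpha$ of some $\hat A_i$ of that class to a window of $j$. Equal vectors count as one test.

Column $j$ has $(\Delta t)^{O(1)}$ windows in class $t$, each of size $(\Delta t)^{O(1)}$, and $a_i$ takes at most $\Delta$ values. By Theorem 2.1, column $j$ has at most $(\Delta t)^{K_1}$ tests in class $t$, for an absolute constant $K_1$.

Round $x$ to $Z=x+\xi$ as in § 2. A test $\alpha$ of class $t$ *fails* if $\alpha\cdot\xi>\varepsilon t/2$. *Flag* a column if one of its tests, in any class, fails. Put $z_j^-=\lfloor x_j\rfloor$ if $j$ is flagged, and $z_j^-=Z_j$ otherwise.

*The constraints always hold.* Let row $i$ have class $t$ and support $R$. We may assume that $R$ contains an unflagged column. By Theorem 3.3, there are unflagged $j_1,j_2\in R$ such that $N_{j_1}\cup N_{j_2}$ contains all unflagged columns of $R$.

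By the same theorem, the overlap $R\cap N_{j_1}\cap N_{j_2}$ lies in a union $Y$ of at most two sets $N_{j'}$ with $j'$ in the overlap. (Take $Y=\emptyset$ if the overlap is empty.) Then $N_{j_1}\cup Y$ is a window of $j_1$, and $N_{j_2}\setminus Y$ is a window of $j_2$. These two windows are disjoint on $R$ and contain all its unflagged columns.

Let $\alpha_1,\alpha_2$ be the restrictions of $\hat A_i$ to the two windows. Neither test fails. On the windows we have $z_j^--x_j\le\xi_j$, and on the rest of $R$ we have $z_j^--x_j\le0$. Hence

$$\hat A_i\cdot(z^--x)\le\alpha_1\cdot\xi+\alpha_2\cdot\xi\le\varepsilon t\le\tau_i/a_i.$$

*The objective.* For a test $\alpha$ of class $t$, put

$$\phi_\alpha=\exp\left(\frac\varepsilon8\Big(\alpha\cdot\xi-\frac{\varepsilon t}2\Big)\right).$$

This exceeds 1 if the test fails. Since $\alpha\cdot x<2t$, inequality (2.1) gives $\mathbf E[\phi_\alpha]\le e^{-\varepsilon^2t/32}$.

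We have $\varepsilon^2t\ge K\ln(\Delta/\varepsilon)$. So for large $K$,

$$(\Delta t)^{K_1}\le(\Delta/\varepsilon)^{2K_1}(\varepsilon^2t)^{K_1}\le e^{\varepsilon^2t/64}.$$

Let $\Phi_j$ be the sum of $\phi_\alpha$ over all tests of $j$. Then, for large $K$,

$$\mathbf E[\Phi_j]\le\sum_te^{-\varepsilon^2t/64}\le\frac\varepsilon{4\Delta}\le\frac{\varepsilon x_j}2.$$

Now $c\cdot z^-\ge\sum_jc_j(Z_j-\Phi_j)$, and the right side has expectation at least $(1-\varepsilon/2)\,c\cdot x$. It has polynomially many terms, each a product of functions of single coordinates of $Z$. The method of conditional expectations [16] therefore finds $Z$ with $c\cdot z^-\ge(1-\varepsilon)\,c\cdot x$. The spare $\varepsilon/2$ allows for finite precision.

To obtain $z^+$, replace $\xi$ by $-\xi$ in the tests and round the flagged columns up. □

## 5. Approximating Packing Integer Programs.

Theorem 4.1 handles large widths. When $B$ is small, its error can exceed the capacity of a row, so we argue differently. We show that a relaxation is either exact or has a witness on rows of small total capacity. We then delete the columns that meet those rows, which by Fact 1 can happen only $\log_2\Delta$ times.

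The first lemma concerns the dual program. Its averaging step is modeled on the König-type theorem of Berge and Las Vergnas for balanced hypergraphs [2].

LEMMA 5.1. *Let $Q$ be a 0-1 matrix, let $g\ge0$ be integral, and let $f\ge0$. Suppose that $\lambda=\min\{f\cdot y:Qy\ge g,\ y\ge0\}$ is finite. In polynomial time we can find either an integral optimum, or a set $R$ of columns that contains a witness and has $f(R)\le3\lambda$.*

*Proof.* Add $(\delta,\delta^2,\dots)$ to $f$, where $\delta>0$ is sufficiently small and has polynomial bit length. Every program below then has a unique optimum, and either conclusion for the perturbed costs implies the same conclusion for the original ones.

Suppose that the optimum $y$ is not integral. Replace $g$ by $\max\{0,g-Q\lfloor y\rfloor\}$. The optimum becomes $y-\lfloor y\rfloor$, and each demand $g_i$ is now at most the number of columns. Apply the following two operations as long as possible, updating $y$:

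- delete a column with $y_j=0$;
- lower a positive demand by 1, provided the optimum remains non-integral.

This takes polynomially many steps and never increases the optimal cost. At the end $y$ is strictly positive and non-integral. For each $i$ with $g_i>0$, the program with $g_i$ lowered by 1 has an integral optimum $y^{(i)}$, of cost at most $\lambda$.

Some demand $g_i$ is positive, since $y\ne0$. As $(Qy)_i\ge1$, row $i$ contains a column of cost at most $\lambda$. Adding this column to $y^{(i)}$ gives a feasible integral vector $U$ of cost at most $2\lambda$.

Any such $U$ costs more than $y$, by uniqueness. It also satisfies $(QU)_i\ge g_i+1$ for some $i$ with $g_i>0$. Otherwise $y+\zeta(y-U)$ would be feasible and cheaper than $y$ for small $\zeta>0$. For this $i$, the vector $(U+y^{(i)})/2$ is feasible, and its support $R$ has $f(R)\le3\lambda$.

Solve the program restricted to $R$. If its optimum is not integral, then $R$ contains a witness and we stop. Otherwise replace $U$ by that optimum and repeat. Each replacement at least halves $f\cdot U-f\cdot y$. This difference is always positive, and is an integral multiple of a fixed rational of polynomial bit length. So we stop after polynomially many replacements. □

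We pass to the primal by lowering one weight at a time, a device familiar from the theory of perfect graphs [14].

LEMMA 5.2. *Let $P$ be a 0-1 matrix, let $b$ and $w$ be positive integral vectors, and let $\lambda=\max\{w\cdot x:Px\le b,\ 0\le x\le1\}$. In polynomial time we can find either an integral optimum, or a set $R$ of rows of $P$ that contains a witness and has $b(R)\le3\lambda$.*

*Proof.* Suppose that an optimum $x$ has $0<x_j<1$. Lower $w_j$ by 1, and let $\lambda'$ be the new optimal value. Then $\lambda-1<\lambda'\le\lambda$. Apply Lemma 5.1 to the duals of both programs. If it returns a set of constraints, discard the bounds $x_k\le1$ from that set and stop; unit rows do not affect total unimodularity.

Otherwise $\lambda$ and $\lambda'$ are integers, and hence equal. An optimum $x'$ for the lowered weights has $w\cdot x'=\lambda+x_j'$, so $x_j'=0$. We can thus delete column $j$ without changing $\lambda$, and repeat. □

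From here on, $P$ is the 0-1 matrix with the same support as $A$. If a submatrix of $P$ contains a witness, so does the corresponding submatrix of $A$: either the two are equal, or the latter has an entry of at least 2.

LEMMA 5.3. *Let $b'$ be positive and integral, and let $x\in[0,1]^m$ satisfy $Px\le b'$. In polynomial time we can find $z\in\{0,1\}^m$, with support inside that of $x$, such that $Pz\le b'$ and $c\cdot z\ge c\cdot x/(16\log_2\Delta+2)$.*

*Proof.* Delete the columns with $c_jx_j=0$. Round the weights down to integral powers of 2, losing a factor of at most 2. Sort the columns by decreasing weight.

The algorithm works in phases. In each phase, examine the prefixes $S$ of the remaining columns, shortest first. Apply Lemma 5.2 to the columns $S$, with capacities $b'$ and weights $c/\rho$, where $\rho$ is the least weight in $S$. If every prefix yields an integral optimum, stop. At the first $S$ that yields a set $R$ of rows, delete $S$ and all columns that meet $R$, and begin a new phase. Output the best integral solution found, and let $V$ be its value under the rounded weights.

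Consider a phase that ends with $S$ and $R$. The preceding prefix is nonempty and has optimum at most $V$, and $\rho\le V$. So the relaxation on $S$ has value at most $2V$, and $b'(R)\le6V/\rho$. The columns of $S$ contribute at most $2V$ to $c\cdot x$. The other deleted columns have weights at most $\rho$, so they contribute at most $\rho\,b'(R)\le6V$.

Each such phase provides a witness in $A$ whose rows vanish on all remaining columns. By Fact 1, applied in reverse order, there are at most $\log_2\Delta$ such phases. The columns of the final phase contribute at most $V$. Hence $c\cdot x\le(8\log_2\Delta+1)V$ for the rounded weights. □

It remains to control the entries larger than 1. Let $s_j$ be the maximum of $A_{ij}/b_i$ over the rows with $A_{ij}\ge2$, or 0 if there is no such row. Put $\Lambda=28\log_2\Delta$.

LEMMA 5.4. *If $x\in[0,1]^m$ and $Ax\le b$, then $s\cdot x\le\Lambda$.*

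*Proof.* Consider only columns with $s_j>0$, and let row $i(j)$ attain $s_j$. Put $G_{jk}=A_{i(j),k}/(b_{i(j)}s_k)$, so that $G_{jj}=1$.

Select each column $k$ independently with probability $s_kx_k/8$. Given that $j$ is selected, the sum of $G_{jk}$ over the other selected columns has mean at most $1/8$. It is therefore at most $1/4$ with probability at least $1/2$. So there is a set $J$ with $|J|\ge s\cdot x/16$ on which every off-diagonal row sum of $G$ is at most $1/4$.

By Gershgorin's theorem, this principal submatrix has absolute determinant at least $(3/4)^{|J|}$. In particular the rows $i(j)$, $j\in J$, are distinct. Undoing the scaling multiplies the determinant by $\prod_{j\in J}A_{i(j),j}\ge2^{|J|}$. Thus $(3/2)^{|J|}\le\Delta$, which gives the claim. □

THEOREM 5.5. *Given a PIP as in Definition 1.1, we can find in deterministic polynomial time:*

*(a) a feasible solution of value $\Omega(y^*/\log\Delta)$;*

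*(b) a feasible solution of value at least $(1-\varepsilon)^2y^*$, whenever $0<\varepsilon\le1/2$ and $B\ge K\varepsilon^{-2}\ln(\Delta/\varepsilon)$. In particular, we may take $\varepsilon=\sqrt{K\ln(\Delta B)/B}$ if this is at most $1/2$.*

*Proof.* (a) If $\lfloor x^*\rfloor$ has value at least $y^*/2$, output it. Otherwise put $x=x^*-\lfloor x^*\rfloor$ and $v=c\cdot x>y^*/2$. If a column in the support of $x$ has $c_j\ge v/(8\Lambda)$, output that column alone.

If not, delete the columns with $c_j<s_jv/(2\Lambda)$. By Lemma 5.4, this loses at most $v/2$. Apply Lemma 5.3 to what remains of $x/2$, with $b'=\lceil b/2\rceil$. We obtain $z$ of value $\Omega(v/\log\Delta)$. Drop columns from $z$ one at a time while $c\cdot z>v/(4\Lambda)$. If any column is dropped, the final value is still at least $v/(8\Lambda)$.

Now $s\cdot z\le2\Lambda\,c\cdot z/v\le1/2$. In row $i$, the entries larger than 1 therefore contribute at most $\lfloor b_i/2\rfloor$. The entries equal to 1 contribute at most $\lceil b_i/2\rceil$. Also $z\le\lceil x^*\rceil$, so $z$ is feasible.

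(b) Apply Theorem 4.1 with $x=(1-\varepsilon)x^*$ and $\beta=B$. Then $\tau\le\varepsilon b$, so $Az^-\le b$. Also $z^-\le\lceil x^*\rceil$ and $c\cdot z^-\ge(1-\varepsilon)^2y^*$. For the last assertion, the stated $\varepsilon$ is at least $1/B$, so $\ln(\Delta/\varepsilon)\le\ln(\Delta B)$. □

## 6. Approximating Covering Integer Programs.

A covering solution can be scaled up until its loads are large, so Theorem 4.1 suffices at every width.

THEOREM 6.1. *Given a CIP as in Definition 1.1, we can find in deterministic polynomial time a feasible solution of cost at most*

$$y^*\left(1+O\left(\max\left\{\frac{\ln(\Delta B)}B,\sqrt{\frac{\ln(\Delta B)}B}\right\}\right)\right).$$

*If $0<\varepsilon\le1/2$ and $B\ge K\varepsilon^{-2}\ln(\Delta/\varepsilon)$, we can find one of cost at most $(1+4\varepsilon)y^*$.*

*Proof.* For the second assertion, apply Theorem 4.1 with $x=x^*/(1-\varepsilon)$ and $\beta=B$. Since $(Ax)_i\ge Ba_i$, we get $Az^+\ge(1-\varepsilon)Ax\ge b$. The cost is at most $y^*(1+\varepsilon)/(1-\varepsilon)\le(1+4\varepsilon)y^*$.

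If $\sqrt{K\ln(\Delta B)/B}\le1/2$, the first assertion follows by taking this value for $\varepsilon$. Otherwise $\ln(\Delta B)/B\ge1/(4K)$. Apply Theorem 4.1 with

$$\varepsilon=1/2,\qquad\beta=4K\ln(2\Delta),\qquad x=2\max\{1,\beta/B\}\,x^*.$$

Then $(Ax)_i\ge\beta a_i$, so $Az^+\ge Ax/2\ge b$. The cost is at most $3\max\{1,\beta/B\}\,y^*=O(y^*\ln(\Delta B)/B)$. □

## 7. Lower Bounds.

Standard examples show how far these guarantees can be improved. All have 0-1 matrices and unit weights.

The largest subdeterminant of the edge-vertex incidence matrix of a graph is $2^k$, where $k$ is the maximum number of vertex-disjoint odd cycles; see [11]. For the independent set program of the complete graph on $r\ge3$ vertices, we thus have $B=1$ and $\Delta=2^{\lfloor r/3\rfloor}$. The integrality gap is $r/2\ge\frac32\log_2\Delta$, so Theorem 5.5(a) is tight up to a constant factor.

Moreover, for each fixed $\delta>0$, it is NP-hard to approximate the maximum independent set in an $r$-vertex graph within $r^{1-\delta}$ [22]. Unless P = NP, no polynomial-time algorithm therefore has ratio $O((\log\Delta)^{1-\delta})$ for all PIPs.

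For general integral $B$, take an even $r>B$. By Hadamard's inequality, every 0-1 matrix with $r$ columns has subdeterminants at most $\Delta=r^{r/2}$, and $r=\Theta(\log\Delta/\log\log\Delta)$.

- *Packing.* Give every set of $B+1$ columns capacity $B$. The integral optimum is $B$, whereas $y^*\ge rB/(B+1)$.
- *Covering.* Give every set of $r/2$ columns demand $B$. An integral solution uses more than $r/2$ columns, whereas $y^*\le2B$.

Both gaps are $\Omega(\log\Delta/(B\log\log\Delta))$.

## 8. Concluding Remarks.

A matrix with small subdeterminants may have very many constraints through each variable. Theorem 3.3 shows that, when the rows are sparse, the constraints can be controlled through a few partial sums per variable. This is what removes the dimension from (1.1). The theorem allows entries of either sign, so it may have uses beyond packing and covering.

We leave several questions open. We have not shown that the factor $\varepsilon^{-2}$ in the required width is necessary. For packing with $1\ll B\ll\log\Delta$, we prove $O(\log\Delta)$, while the examples suggest $O((\log\Delta)/B)$. Our repair is one-sided, so it does not treat programs that mix packing and covering constraints. Finally, Theorem 6.1 scales the fractional solution up, and so does not enforce upper bounds on the variables.
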